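# Few Latent Classes Need Not Give a Low-Dimensional Structure for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to use unlabeled data is to train linear predictors for many auxiliary problems and keep a low-dimensional subspace that they share. Suppose the data have $c$ latent classes, and the masked and observed features are independent given the class. It is known that $c$ dimensions then contain all the least squares predictors. This paper shows that linear *classifiers* can require exponentially many dimensions.

We construct a mixture of $c$ Gaussians in dimension $p=2^{\Theta(c)}$, with covariances within a factor $\mathrm{poly}(c)$ of one another, together with $p$ binary groupings of the classes. Every grouping has a nearly perfect linear classifier. Yet a shared subspace needs almost one dimension per grouping to reach a certain small constant error. On this example, a linear feature map chosen without labels saves at most a constant factor in labels for a Euclidean-regularized learner. We also show that such a Gaussian example requires a polynomial covariance ratio. For arbitrary class distributions in which all groupings are linearly separable, the worst-case dimension for error $\delta<1/2$ is $2^{(1-H(\delta))c}$ up to factors polynomial in $c$, where $H$ is the binary entropy.

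## 1. Introduction

Unlabeled data can be turned into prediction problems by hiding some features and predicting them from the rest. Ando and Zhang (2005) built a semi-supervised method on this idea. They train linear classifiers for many such auxiliary problems, extract a common subspace by singular value decomposition (SVD), and use it in the target problem. Their analysis bounds the cost of estimating the subspace. Later theory has sharpened such bounds, taking the existence of a good subspace as given (for example, Aliakbarpour et al., 2024; Cai et al., 2026).

Why should a good subspace exist? Section 4.3 of Ando and Zhang (2005) gives an example in which two groups of features are independent given the class, and suggests that a general theory lies behind it. The example uses least squares. Their experiments use a classification loss, and the choice of loss is treated as a minor matter.

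For least squares the general theory is now available. Under conditional independence with $c$ latent classes, $c$ linear features lose nothing (Ando and Zhang, 2007; Foster et al., 2008; Lee et al., 2021). Kakade and Foster (2007) and Tosh et al. (2021) weaken the independence assumption, again for squared error. However, the least squares predictor can be a poor classifier on separable data. It is therefore natural to ask whether *some* small subspace, found by any method, retains good classifiers.

We show that the answer is no, even for Gaussian classes. Our example has $2^{\Omega(c)}$ tasks, each with a label determined by the latent class, whose good weight vectors are nearly orthogonal. After a negligible truncation, all tasks are separable with margin $1/B$, and there are only $O(\log B)$ classes. Nevertheless, the complexity per task in Ando and Zhang's bound stays within a polylogarithmic factor of $B^2$, its value with no sharing. We also prove upper bounds that locate the limits of this phenomenon.

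Dimension lower bounds for families of classifiers have a long history (Ben-David et al., 2002; Warmuth and Vishwanathan, 2005; Kamath et al., 2020). Those bounds hold for arbitrary feature maps. They cannot exceed $c$ here, because every Bayes classifier is linear in the $c$ class posteriors. Long and Servedio (2010) show that convex losses can miss a good linear classifier under label noise, and Saunshi et al. (2022) show that the function class matters in contrastive learning. Both results concern particular training objectives, while ours concern every subspace. We know of no earlier lower bound larger than $c$ for this problem.

Section 2 states the problem, and Section 3 gives the dimension bounds. Section 4 derives their consequences for semi-supervised learning. Section 5 discusses their scope. The longer proofs are in Appendix A.

## 2. The Shared Subspace Problem

### 2.1 Latent classes and tasks

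**Definition 1** *A latent class model is a random pair $(X,Y)$, where $X\in\mathbb R^p$ and $Y$ takes $c\ge2$ values. A task is a map $T$ from the classes to $\{\pm1\}$. The error of a weight vector $u$ is*
$$\mathrm{err}_T(u)=P\big(T(Y)\,u^\top X\le 0\big).$$
*A subspace solves $T$ with error $\delta$ if it contains some $u$ with $\mathrm{err}_T(u)\le\delta$.*

One may think of $Y$ as a fine-grained topic and of $T$ as a coarse category. In the semi-supervised setting there is also a masked view $X'$, independent of $X$ given $Y$. Auxiliary labels are computed from $X'$.

The algorithm of Ando and Zhang (2005), called alternating structure optimization (ASO), uses weight vectors
$$u=w+\Theta^\top v,\qquad \|w\|_2\le A/\sup\|X\|_2. \tag{1}$$
The $h\times p$ matrix $\Theta$ is shared by all tasks. Their covering number estimate charges each task a complexity of order $A^2+h$, up to logarithms. Sharing improves this estimate if a small $h$ permits a much smaller $A$. Our lower bounds put no restriction on $v$.

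### 2.2 The least squares argument

Assume that $X$ has finite second moments, and write $\mu_y=E[X\mid Y=y]$. If $Z$ is a bounded function of $(X',Y)$, conditional independence gives
$$E[ZX]=\sum_y P(Y=y)\,E[Z\mid Y=y]\,\mu_y .$$
Hence the subspace $(EXX^\top)^{+}\,\mathrm{span}\{\mu_y\}$ contains a least squares predictor of every auxiliary label and every task. Its dimension is at most $c$. The argument relies on the solution being linear in the label, which is not true of good classifiers.

## 3. Dimension Bounds

### 3.1 Gaussian classes

Let $\Sigma_y$ be the covariance of class $y$, let $e_a$ be the $a$-th coordinate vector, and put $\bar u=\sum_a u_a$.

**Theorem 2** *There are absolute constants $C,\epsilon_0>0$ with the following property. For every sufficiently large multiple $c$ of $8$, there is a model with $c$ equiprobable Gaussian classes in dimension $p\in[2^{c/8},2^{c/4}]$, and a task $T_a$ for each coordinate $a$, such that:*

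1. *$\Sigma\preceq\Sigma_y\preceq c^C\Sigma$ for all $y$, for some positive definite $\Sigma$.*
2. *There is an event $\mathcal G$, independent of $Y$ and of probability at least $1-2^{-c}$, on which $1\le T_a(Y)X_a\le c^C$ for all $a$.*
3. *If $\mathrm{err}_{T_a}(u)\le\epsilon_0$, with or without conditioning on $\mathcal G$, then $\bar u>0$ and $\|u/\bar u-e_a\|_2\le 1/c$.*

*Consequently, a subspace that solves $t$ of these tasks with error $\epsilon_0$ has dimension at least $(1-c^{-2})t$.*

We call the model conditioned on $\mathcal G$ the *truncated model*. It is bounded, and each $T_a$ is exactly separable in it.

We describe the construction now and prove the theorem in Appendix A. Let $r=c/4$. Coordinates are indexed by the words $a$ of an error-correcting code $\mathcal C\subset\{\pm1\}^r$. A class is a triple $y=(i,b,s)\in[r]\times\{\pm1\}^2$, and
$$T_a(i,b,s)=\begin{cases}s&\text{if }a_i=b,\\ +1&\text{otherwise.}\end{cases}$$
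Let $P_{i,b}$ be the projection onto the coordinates $a$ with $a_i\ne b$. Given the class, set
$$X=2s\mathbf 1+g'/r+P_{i,b}\big((rR+4)\mathbf 1+Rg\big). \tag{2}$$
Here $R$ is a large number, and $g,g'$ are independent $N(0,G)$ vectors, independent of $Y$. The matrix $G$ has unit diagonal.

When $a_i=b$, feature $a$ reports $s$. Otherwise it is large, positive and noisy. In both cases its sign is almost always correct for task $a$. However, a classifier that mixes several features imports their noise into the classes where it needs to read $s$.

With independent noise, this argument would need $R$ of order $\sqrt p$, because averaging many features suppresses their noise. That would spoil both the covariance ratio and the margin. The main step is to choose correlations $G$ for which $R=\mathrm{poly}(\log p)$ suffices. The same $G$ must work whichever small fraction of the classes the classifier gives up. We treat those classes as erasures and build $G$ from the possible steps of an erasure decoder.

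### 3.2 Comparable covariances

The covariance ratio in Theorem 2 cannot be made constant.

**Theorem 3** *Suppose the classes are Gaussian and $\Sigma\preceq\Sigma_y\preceq\kappa\Sigma$ for a positive definite $\Sigma$. Let $0<\epsilon\le1$ and $k=\lceil\frac12\sqrt\kappa\ln(6/\epsilon)\rceil$. There is a subspace of dimension at most $2c^k$ that contains, for every $u$, a vector $u'$ with*
$$\mathrm{err}_T(u')\le2\,\mathrm{err}_T(u)+\epsilon\qquad\text{for all tasks }T.$$

For fixed $\kappa$ and $\epsilon$, polynomially many dimensions are thus enough. An exponential example like that of Theorem 2 requires $\kappa=\Omega(c^2/\ln^2c)$.

### 3.3 Arbitrary classes

Without distributional assumptions, we can determine the exact exponent at every error level.

**Theorem 4** *Let $0<\delta<1/2$. Consider models in which each of the $2^c$ tasks has a linear classifier with zero error.*

1. *In every such model, some subspace of dimension at most $5c^4\,2^{(1-H(\delta))c}$ solves all tasks with error $\delta$.*
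2. *There is such a model, with all features independent given $Y$, in which every $h$-dimensional subspace solves at most a fraction $24c^2h\,2^{-(1-H(\delta))c}$ of the tasks with error $\delta$.*

The upper bound stores one classifier for each word of a covering code. In the worst case, linear combinations therefore gain only a polynomial factor over a lookup table. Unlike Theorem 2, this lower bound uses heavy tails and makes no claim about the margin.

## 4. Semi-supervised Learning

Take the truncated model, and let $X'$ be a second draw from the same class. The label $\mathrm{sign}(X'_a)$ equals $T_a(Y)$. Predicting the signs of the masked features thus gives $p$ noiseless, separable auxiliary problems. We let the target be one of these problems, so that lack of relevance is not an issue.

### 4.1 The hypothesis space

Put $B=\sup\|X\|_2$. Theorem 2 gives $\sqrt p\le B\le c^C\sqrt p$, and hence $c=O(\log B)$. Ando and Zhang use the modified Huber loss. At margin $z$ it equals $\max(0,1-z)^2$ for $z\ge-1$, and $-4z$ otherwise. With $h=0$ and $A=B$, the choice $w=e_a$ in (1) has zero loss on task $a$.

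**Corollary 5** *In the truncated model, let $h\le p/8$ and $A\le B/6$. For every $\Theta$, at least half of the tasks $T_a$ have expected modified Huber loss greater than $\epsilon_0/4$ under every predictor of the form (1).*

An average loss of at most $\epsilon_0/8$ therefore requires
$$A^2+h\ \ge\ B^2/(\log B)^{O(1)} .$$
This is a bound on approximation error. More unlabeled data or better optimization of $\Theta$ cannot change it.

### 4.2 The number of labels

We pass from dimension to sample size by the span argument of Warmuth and Vishwanathan (2005).

**Corollary 6** *In the model of Theorem 2, truncated or not, choose the target $T_a$ uniformly at random. Suppose a learner's weight vector lies in a subspace of dimension at most $k$. The subspace may depend on the model, the unlabeled data and the training inputs, but not on the target labels. Then the learner reaches error $\epsilon_0$ with probability at most $2k/p$.*

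**Proof** The subspace is independent of $a$. By Theorem 2, it solves at most $2k$ of the $p$ tasks. ∎

Consider $n$ labeled inputs $x_i$. In the supervised step of ASO, the penalty $\lambda\|w\|_2^2$ puts $w$ in their span. The corollary then applies with $k=h+n$ whenever $\Theta$ is learned without target labels. If $v$ is chosen with minimum norm, it lies in the span of the $\Theta x_i$, and we may take $k=2n$ for any $h$.

Similarly, let $x\mapsto Mx$ be any feature map chosen without target labels. Euclidean regularization gives a weight vector in the span of the $M^\top Mx_i$, so $k=n$.

These last two methods need $\Omega(p)$ labels. In the truncated model, the usual VC bound gives error $\epsilon_0$ from $O(p)$ labels with no unlabeled data.

### 4.3 A nonlinear structure

The obstruction disappears if the SVD is applied to the auxiliary classifiers' decisions instead of their weights.

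**Proposition 7** *Let $f=(f_1,\dots,f_m)$ be $\{\pm1\}$-valued classifiers with average error $\epsilon$ on tasks $T_1,\dots,T_m$. Let $\Pi$ project onto the top $\min(c,m)$ eigenvectors of $E[f(X)f(X)^\top]$. Then the scores $(\Pi f(X))_\ell$ have average error at most $5\epsilon$.*

**Proof** The vector $\mathbf T=(T_\ell(Y))_\ell$ takes at most $c$ values. By the optimality of principal components,
$$E\|f-\Pi f\|_2^2\le E\|f-\mathbf T\|_2^2=4m\epsilon .$$
If $f_\ell(\Pi f)_\ell\le0$, then $(f-\Pi f)_\ell^2\ge1$. Projection therefore adds at most $4\epsilon$ to the average error. ∎

In the truncated model, exact auxiliary solutions give at most $c$ nonlinear features in which every $T_a$ is separable. With these features, $O(c)=O(\log p)$ labels suffice.

## 5. Discussions

The table summarizes the worst-case dimension of a shared linear structure.

| Class distributions | Requirement | Dimension |
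|---|---|---|
| Finite second moments | Least squares optimum | At most $c$ (known) |
| Gaussian, covariance ratio $\kappa$ | Twice the best error, plus $\epsilon$ | At most $c^{O(\sqrt\kappa\ln(6/\epsilon))}$ |
| Gaussian, ratio $c^C$, nearly separable tasks | Error $\epsilon_0$ | $2^{\Theta(c)}$ |
| Arbitrary, all tasks separable | Error $\delta$ | $2^{(1-H(\delta))c}$, up to $\mathrm{poly}(c)$ |

These results do not contradict the theorem or the experiments of Ando and Zhang (2005). They show that conditional independence alone cannot explain the success of linear structural learning in classification.

The lower bounds concern linear classifiers on linear projections, with labels that group a growing number of latent classes. Corollary 6 does not cover auxiliary problems built from target labels, such as the partially supervised strategy of Ando and Zhang. We have not optimized $C$ or $\epsilon_0$. In particular, it remains open whether a covariance ratio close to $c^2$ already forces exponential dimension.

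## Appendix A. Analysis of Shared Subspaces

### A.1 An inequality that tolerates erasures

We use the following standard property of random biregular graphs (Sipser and Spielman, 1996; Richardson and Urbanke, 2008, Chapter 8). There are an integer $D$ and a constant $\delta_0\in(0,1)$ such that, for every sufficiently large even $r$, there are $r/2$ subsets of $[r]$, called *checks*, with these properties:

- Each check has at most $2D$ elements.
- Each $i\in[r]$ lies in exactly $D$ checks.
- Every $J\subset[r]$ with $|J|\le\delta_0r$ meets at least $3D|J|/4$ checks.

Let $\mathcal C$ consist of the $a\in\{\pm1\}^r$ whose product over every check is $1$. This is a group of size $p\in[2^{r/2},2^r]$. Its character group $\Gamma$ is generated by the functions $\chi_i(a)=a_i$. For $u\in\mathbb R^{\mathcal C}$, put $\hat u(\chi)=\sum_au_a\chi(a)$. Then
$$\hat u(1)=\bar u,\qquad \frac1p\sum_{\chi\in\Gamma}\hat u(\chi)^2=\|u\|_2^2 . \tag{3}$$

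The next lemma combines the path method for Poincaré inequalities (Diaconis and Stroock, 1991) with the peeling decoder (Luby et al., 2001). The idea of placing weight on every intermediate stage comes from history-state constructions (Kitaev et al., 2002).

**Lemma 8** *There are an everywhere positive probability distribution $\nu$ on $\Gamma$ and a number $\Lambda=r^{O(1)}$ with the following properties. First, $\nu(\chi\chi_i)\le r\,\nu(\chi)$ for all $\chi$ and $i$. Second, for every $J\subset[r]$ with $|J|\le\delta_0r$ and every $F:\Gamma\to\mathbb R$,*
$$\Big(\frac1p\sum_\chi\big(F(\chi)-F(1)\big)^2\Big)^{1/2}\le\Lambda\max_{i\notin J}\Big(\sum_\chi\nu(\chi)\big(F(\chi\chi_i)-F(\chi)\big)^2\Big)^{1/2}. \tag{4}$$

**Proof** *The distribution.* Set $S_0(i)=\{1\}$. Form $S_{k+1}(i)$ by adding to $S_k(i)$ the sets
$$\chi_{j_1}\cdots\chi_{j_{l-1}}S_k(j_l),\qquad 1\le l\le q,$$
for each check $\{i,j_1,\dots,j_q\}$ containing $i$, where $j_1<\dots<j_q$ are its other elements. By induction, $|S_k(i)|\le(1+2D^2)^k$. Put $K=\lceil\log_2r\rceil$ and $S=\bigcup_iS_K(i)$, so that $|S|=r^{O(1)}$.

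Let $\beta_1,\dots,\beta_r$ be independent fair bits, and put $\zeta_t=\prod_{i\le t}\chi_i^{\beta_i}$. Thus $\zeta_0=1$, and $\zeta_r$ is uniform on $\Gamma$. Define $\nu$ as the law of
$$\zeta_t\,\psi\prod_{i=1}^r\chi_i^{\beta_i'} .$$
Here $t$ is uniform on $\{0,\dots,r-1\}$, $\psi$ is uniform on $S$, and each $\beta_i'$ is Bernoulli$(1/r)$. All these choices are independent.

The last factor makes $\nu$ positive everywhere. Flipping $\beta'_i$ changes the probability of an outcome by a factor of at most $r$, which proves the first property. All the $\beta_i'$ vanish with probability at least $1/4$. Hence, for each fixed $t<r$ and $\psi\in S$,
$$P(\zeta_t\psi=\chi)\le4r|S|\,\nu(\chi). \tag{5}$$

*Peeling.* Put $J_0=J$. Obtain $J_{k+1}$ by deleting from $J_k$ each $i$ for which some check meets $J_k$ in $i$ alone. Suppose $n_1$ checks meet $J_k$ exactly once. Counting incidences gives
$$D|J_k|\ge2\cdot\tfrac34D|J_k|-n_1,$$
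so $n_1\ge D|J_k|/2$. Each element lies in $D$ checks, so at least half of $J_k$ is deleted. It follows that $J_K$ is empty.

*Paths.* We claim that for $i\notin J_k$ there is a path from $1$ to $\chi_i$ with at most $(2D)^k$ steps. Each step starts at a point of $S_k(i)$ and multiplies by some $\chi_j$ with $j\notin J$.

For $k=0$, take a single step. For the induction, it is enough to treat $i\in J_k\setminus J_{k+1}$. Some check $\{i,j_1,\dots,j_q\}$ has all its $j_l$ outside $J_k$, and $\chi_i=\chi_{j_1}\cdots\chi_{j_q}$. Multiply the path for $j_l$ by $\chi_{j_1}\cdots\chi_{j_{l-1}}$ and concatenate these paths. The result has the required length and starting points.

*The inequality.* Let $\eta$ be the maximum on the right of (4). Write
$$F(\zeta_r)-F(1)=\sum_{t=0}^{r-1}\beta_{t+1}\big(F(\zeta_t\chi_{t+1})-F(\zeta_t)\big).$$
Expand each difference along the path for $t+1$. This gives at most $(2D)^K$ terms of the form $F(\zeta_t\psi\chi_j)-F(\zeta_t\psi)$, with fixed $\psi\in S$ and $j\notin J$. By (5), each has $L_2$ norm at most $\sqrt{4r|S|}\,\eta$. The triangle inequality proves (4) with $\Lambda=r(2D)^K\sqrt{4r|S|}$. ∎

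### A.2 Proofs of Theorem 2 and Corollary 5

Use the model (2) with
$$G=\sum_\chi\nu(\chi)\chi\chi^\top,\qquad R=8c\Lambda,\qquad \epsilon_0=\delta_0/20 .$$
The matrix $G$ is positive definite with unit diagonal. Write $\|u\|_G^2=u^\top Gu=\sum_\chi\nu(\chi)\hat u(\chi)^2$. Since $P_{i,b}$ multiplies coordinate $a$ by $(1-ba_i)/2$,
$$\widehat{P_{i,b}u}(\chi)=\tfrac12\big(\hat u(\chi)-b\,\hat u(\chi\chi_i)\big). \tag{6}$$

*Part 1.* Equation (6) and the first property in Lemma 8 give $\|P_{i,b}u\|_G\le\sqrt r\,\|u\|_G$. The class covariance is $G/r^2+R^2P_{i,b}GP_{i,b}$. It therefore lies between $\Sigma=G/r^2$ and $(1+r^3R^2)\Sigma$.

*Part 2.* Let $\mathcal G$ be the event that all coordinates of $g$ and $g'$ have absolute value at most $r$. Its complement has probability at most $4pe^{-r^2/2}\le2^{-c}$ for large $r$. On $\mathcal G$, we have $sX_a\in[1,3]$ if $a_i=b$, and $X_a\in[1,2rR+7]$ otherwise. Since $R=r^{O(1)}$, one constant $C$ serves for Parts 1 and 2.

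*Part 3.* Under either version of the hypothesis, the error in the Gaussian model is at most $\epsilon_0+2^{-c}<\delta_0/8$.

For each $i$, consider the pair of classes with first index $i$ and $b=a_i$. This pair has probability $1/(2r)$. On it,
$$T_a(Y)\,u^\top X=2\bar u+sZ_i,$$
where $Z_i$ is independent of $s$. At least one value of $s$ makes $sZ_i\le0$. Hence, with or without truncation,
$$P\big(T_a(Y)\,u^\top X\le2\bar u\big)\ge1/4 . \tag{7}$$
The error is less than $1/4$, so $\bar u>0$.

In the Gaussian model, $Z_i$ is normal with standard deviation at least $R\|P_{i,a_i}u\|_G$. Define
$$J=\{i:\ R\|P_{i,a_i}u\|_G\ge4\bar u\}.$$
For $i\in J$, the bound on the normal density gives $P(|Z_i|<2\bar u)\le1/\sqrt{2\pi}<1/2$. The conditional error on this pair is $\frac12P(|Z_i|\ge2\bar u)\ge1/4$. The total error is thus at least $|J|/(8r)$, and so $|J|\le\delta_0r$.

Set $F(\chi)=\hat u(\chi)\chi(a)/\bar u$, which satisfies $F(1)=1$. For $i\notin J$, equation (6) gives
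$$\Big(\sum_\chi\nu(\chi)\big(F(\chi\chi_i)-F(\chi)\big)^2\Big)^{1/2}=\frac{2\|P_{i,a_i}u\|_G}{\bar u}<\frac8R .$$
The transform of $u/\bar u-e_a$ is $\chi(a)(F(\chi)-1)$. By (3) and (4),
$$\|u/\bar u-e_a\|_2\le8\Lambda/R=1/c .$$

Finally, let $\Pi$ be the orthogonal projection onto a subspace $V$. If $V$ solves $T_a$ with error $\epsilon_0$, then $\|\Pi e_a\|_2^2\ge1-c^{-2}$. The identity $\sum_a\|\Pi e_a\|_2^2=\dim V$ completes the proof of the theorem. ∎

For Corollary 5, let $V$ be the row space of $\Theta$. Since $h\le p/8$, at least half of the coordinates $a$ satisfy $\|\Pi e_a\|_2^2\le1/4$. Fix such an $a$, and suppose that $u=w+\Theta^\top v$ has expected loss at most $\epsilon_0/4$.

The loss is at least $1/4$ at margins up to $1/2$. Therefore $P(T_a(Y)u^\top X\le1/2)\le\epsilon_0$. Equation (7) now gives $\bar u>1/4$, and Part 3 applies. It follows that
$$\|w\|_2\ge\mathrm{dist}(u,V)\ge\bar u\Big(\frac{\sqrt3}2-\frac1c\Big)>\frac16 ,$$
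which contradicts $A\le B/6$. ∎

### A.3 Proof of Theorem 3

The argument uses the Chebyshev approximation from the analysis of conjugate gradients. Related polynomial expansions are standard for parametric linear equations (Cohen and DeVore, 2015).

Change coordinates so that $\Sigma=I$. Let $\mathcal M=\mathrm{span}\{\mu_y\}$, and let $V$ be the span of all vectors $\Sigma_{y_1}\cdots\Sigma_{y_j}\mu_y$ with $0\le j<k$. Then $\dim V\le2c^k$.

The case $u=0$ is trivial, so fix $u\ne0$. For a probability vector $t$ on the classes, put
$$N_t=\sum_yt_y\frac{\Sigma_y}{u^\top\Sigma_yu}.$$
This matrix has condition number at most $\kappa$, and $u^\top N_tu=1$. The Chebyshev bound provides a polynomial $q$ of degree less than $k$ such that, on the spectrum of $N_t$,
$$|zq(z)-1|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\le2e^{-2k/\sqrt\kappa}\le\frac\epsilon3 .$$
Thus $Q=q(N_t)$ is positive definite, and
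$$N_t/(1+\epsilon/3)\preceq Q^{-1}\preceq N_t/(1-\epsilon/3).$$

Let $u_t$ minimize $z^\top Q^{-1}z$ over $z\in u+\mathcal M^\perp$. The optimality condition gives $u_t\in Q\mathcal M\subset V$. Comparing with $z=u$, we obtain
$$u_t^\top N_tu_t\le\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon .$$

The function $z^\top N_tz$ is convex in $z$ and linear in $t$, and its maximum over $t$ is coercive. The minimax theorem therefore gives one $u'\in V\cap(u+\mathcal M^\perp)$ that works for all $t$. In other words, for every class $y$,
$$u'^\top\mu_y=u^\top\mu_y,\qquad u'^\top\Sigma_yu'\le(1+\epsilon)\,u^\top\Sigma_yu .$$

Fix a task $T$ and a class $y$. If $T(y)u^\top\mu_y\le0$, then $u$ has conditional error at least $1/2$, and the error of $u'$ is at most twice as large. Otherwise, the error increases by at most
$$(\sqrt{1+\epsilon}-1)\sup_{z\ge0}z\phi(z)\le\epsilon,$$
where $\phi$ is the standard normal density. Averaging over the classes proves the theorem. ∎

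### A.4 Proof of Theorem 4

*Part 1.* We use the standard random covering argument. Put $k=\lfloor\delta c\rfloor$ and order the classes cyclically. Every set of $k$ classes has a cyclic shift of probability at most $k/c$. Hence at least $\binom ck/c$ sets have probability at most $\delta$.

For a fixed task $T$, a uniformly random task $T'$ therefore satisfies $P(T(Y)\ne T'(Y))\le\delta$ with probability at least $\rho=2^{-c}\binom ck/c$. A sample of $\lceil c/\rho\rceil$ tasks fails to cover $T$ with probability at most $e^{-c}$. By the union bound, some such sample covers all tasks. The span of its zero-error classifiers solves every task with error $\delta$.

To bound its size, use $\binom ck\ge2^{cH(k/c)}/(c+1)$ and
$$cH(\delta)\le cH(k/c)+cH(1/c)\le cH(k/c)+\log_2(ec).$$
These give $\lceil c/\rho\rceil\le5c^4\,2^{(1-H(\delta))c}$.

*Part 2.* Let $Y$ be uniform, and index the features by $a\in\{\pm1\}^c$. Put
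$$X_a=a_YW_a,\qquad W_a=\xi_a^{-1/\alpha},\qquad \alpha=\frac1{4c},$$
where the $\xi_a$ are independent standard exponential variables, independent of $Y$. The vector $e_a$ solves the task $a$ without error.

For $u\neq0$, define $q_a(u)=|u_a|^\alpha/\sum_b|u_b|^\alpha$. Say that $a$ *dominates* $u$ if $|u_a|W_a>\sum_{b\ne a}|u_b|W_b$. The following lemma uses the exponential scaling familiar from sketching (Andoni, 2017). Its second part is a total sensitivity bound of the kind studied by Langberg and Schulman (2010).

**Lemma 9** *Coordinate $a$ dominates $u$ with probability at least $(1-2\alpha)q_a(u)$. Moreover, every $h$-dimensional subspace $V$ satisfies $\sum_a\sup_{u\in V\setminus\{0\}}q_a(u)\le4h$.*

**Proof** On the support of $u$, the variables $\tau_b=\xi_b/q_b$ are independent exponentials with rates $q_b$. Also, $|u_b|W_b$ is proportional to $\tau_b^{-1/\alpha}$.

The minimum $\tau$ is attained at $a$ with probability $q_a$. Given this event, $\tau$ is standard exponential. Given also $\tau$, each difference $\tau_b-\tau$ with $b\ne a$ is exponential with density at most $q_b$. Hence, conditionally on the minimum being at $a$,
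$$E\sum_{b\ne a}(\tau/\tau_b)^{1/\alpha}\le E\int_0^\infty(1+z/\tau)^{-1/\alpha}\,dz=\frac{\alpha}{1-\alpha}\le2\alpha .$$
Markov's inequality proves the first claim.

Now fix $W$, and let $\Pi$ project onto $\mathrm{diag}(W)V$. If $a$ dominates some $u\in V$, then $\|\Pi e_a\|_2^2>1/2$. At most $2h$ coordinates have this property. Taking expectations gives $(1-2\alpha)\sum_a\sup_uq_a(u)\le2h$, which proves the second claim. ∎

Let $d(T,a)\le1/2$ be the normalized Hamming distance from $T$ to the nearer of $a$ and $-a$. When $a$ dominates $u$, the prediction is $\mathrm{sign}(u_a)a_Y$. The domination events are disjoint and independent of $Y$, so
$$\mathrm{err}_T(u)\ge(1-2\alpha)\sum_aq_a(u)\,d(T,a)\ge\sum_aq_a(u)\,d(T,a)-\alpha .$$
If this error is at most $\delta$, Markov's inequality gives
$$\sum_{a:\ d(T,a)\le\delta+1/c}q_a(u)\ \ge\ 1-\frac{\delta+\alpha}{\delta+1/c}\ \ge\ \frac1{2c}. \tag{8}$$

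A Hamming ball of radius $\delta c$ has at most $2^{cH(\delta)}$ points. Each $a$ therefore satisfies $d(T,a)\le\delta+1/c$ for at most $2(c+1)2^{cH(\delta)}$ tasks. Sum (8) over the tasks solved by $V$ and apply Lemma 9. The number of these tasks is at most
$$2c\cdot4h\cdot2(c+1)2^{cH(\delta)}\le24c^2h\,2^{cH(\delta)} .$$
Dividing by $2^c$ completes the proof. ∎
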